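# Adversarial Training Through a Hard Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear adversarial training saves time by backpropagating only through neurons that pass a hard threshold, with activation $z\cdot\mathbf 1[z>\tau]$. Its convergence has been analyzed only for thresholds so small that half of the neurons fire. We determine what happens at thresholds that give sparsity.

First, the algorithm fails. On a single example, a fixed sequence of vanishing perturbations makes the loss grow linearly in time. Second, it can be repaired. With the standard random biases and a vanishing random jitter of the inputs, it converges against every adversary while only $m^{1-\Omega(1)}$ of its $m$ neurons fire. Third, the biases cannot be dropped. Without them, jittered gradient descent fits $n=d^\nu$ random points in dimension $d$ when $\nu$ is below an explicit integer $k(\tau)$, and its loss blows up when $\nu>k(\tau)$. At 10% activity, $k(\tau)=4$. The last two results also hold for TopK networks.

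## 1 Introduction

Adversarial training [MMS+18] alternates between perturbing the training inputs and taking a gradient step on them. For wide networks, its convergence is proved by reduction to online learning with the neural tangent kernel [JGH18, GCL+19]. Zhang et al. [ZPD+20] showed that width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$ suffices on $\gamma$-separable data.

Gao, Qin, Song and Wang [GQSW22] proposed to make each iteration sublinear in the width by touching only the neurons that fire. After rescaling the weights, biases and threshold by $\sqrt m$, the network in their proofs is

$$f(x)=m^{-7/10}\sum_{r=1}^m a_r\,\sigma_\tau(\langle w_r,x\rangle+b_r),\qquad \sigma_\tau(z)=z\cdot\mathbf 1[z>\tau], \tag{1}$$

with random signs $a_r$ and standard Gaussian $w_r,b_r$. This activation is also called JumpReLU [RLS+24]. TopK layers [MF14, XZZ20] have the same discontinuity.

The convergence analysis of [GQSW22] takes $\tau=O(m^{-1/2})$ in these units, so about half of the neurons fire. Sparsity requires a much larger threshold. A neuron that crosses such a threshold makes the output jump, and backpropagation does not see the jump. Convergence theorems for the continuous activation $\max\{z-\tau,0\}$, such as [SYZ21], do not face this difficulty. This leaves the following question.

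*Does training converge when the threshold is high enough to make the network sparse?*

We answer it in three parts.

- The original algorithm does not converge against all adversaries. The cause is a memory effect that no continuous kernel describes.
- A vanishing input jitter restores convergence, with no change to the network or to backpropagation.
- This repair depends on the random biases. Without them, trainability has a sharp threshold in the sample size.

The closest earlier analysis is the surrogate-gradient kernel of Eilers, Memmesheimer and Goedeke [EMG24], which pairs a distributional forward derivative with a different backward derivative. Our kernel is formally an instance of theirs. Their theorem about training requires Lipschitz activations, and Theorem 1.1 shows that the formal kernel can give the wrong answer for (1). Threshold crossings, and training failures caused by them, were recently studied for networks with rounded weights [TK26]. Jitter is used as a heuristic in sparse routing [FZS22].

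### 1.1 Main Results

Let $p$ be the probability that a neuron fires at initialization. Let $J$ be $\tau$ times the density of the initial pre-activation at $\tau$. The step size $\eta$ is normalized as in Algorithm 1. Below, $c_0>0$ and $C_0$ are absolute constants.

**Theorem 1.1 (Divergence).** *Let $m$ be large, $d\ge3$ and $\rho\ge 2m^{-1/10}$. Suppose that $d,T,\eta,1/\eta,1/\tau,e^{\tau^2}\le m^{c_0}$. Take one example $(x_1,y)$ with $y>0$, and the absolute loss. Suppose that $y/(\eta(p+J/2))$ has integer part $t_0$ and fractional part in $[1/4,3/4]$.*

*There is a fixed sequence $\tilde x_t$ within distance $\rho$ of $x_1$ such that, with probability at least $1-3/m$, Algorithm 1 without jitter satisfies*

$$|f_t(\tilde x_t)-y|\ge \frac{J\eta}{200}\,(1+|t-t_0|)\qquad\text{for all }t<T .$$

The condition on $y$ holds for half of all labels. If $p\le0.15$, then $p\le J$, and the bound gives an average loss of at least $y/1200$ for every admissible $T$.

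**Theorem 1.2 (Convergence).** *Let the training set be $\gamma$-separable, $\epsilon\in(0,1/2]$, $\tau>0$ and $m\ge (d\,e^{\tau^2}(n/\epsilon)^{1/\gamma})^{C_0}$. There are $\eta$ and $T\le(n/\epsilon)^{O(1/\gamma)}(1+\tau)e^{\tau^2/12}$ with the following property. For every regression loss and every $\rho$-bounded adversary, with probability at least $1-m^{-1/20}$, Algorithm 1 with jitter satisfies*

$$\frac1T\sum_{t<T}\mathcal L_{\mathcal A}(f_t)\le\epsilon ,$$

*and no input ever activates more than $pm+m^{3/4}$ neurons. The same holds for the TopK network.*

Taking $\tau^2=(\ln m)/(2C_0)$ gives $m^{1-\Omega(1)}$ active neurons.

For the last result, define

$$\kappa_1=p(p+J),\qquad \kappa_{j+1}=\frac{e^{-\tau^2}}{2\pi\, j!}\,\mathrm{He}_{j-1}(\tau)\big(\mathrm{He}_{j-1}(\tau)+\tau\,\mathrm{He}_j(\tau)\big)\quad(j\ge1), \tag{2}$$

where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. We prove that for every $\tau>0$ some $\kappa_j$ is negative. Let $k=k(\tau)$ be the first such index. Call $\tau$ *generic* if $\kappa_1,\dots,\kappa_{k-1}>0$. This excludes only countably many values.

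**Theorem 1.3 (Sharp threshold without biases).** *Set all $b_r=0$, and fix a generic $\tau$ and $\nu>0$. Draw $n=\lceil d^\nu\rceil$ uniform points on the sphere. Label them by any function bounded by $1$, plus independent standard Gaussian noise. Train network (1) or the TopK network with the square loss, no adversary, any $\eta\in(0,1]$ and any $m\ge(nd/\eta)^{C_0}$. With probability $1-o(1)$ as $d\to\infty$:*

1. *If $\nu<k$, then with jitter the training loss falls below $m^{-c_0}$ within $O(n\eta^{-1}\log m)$ steps.*
2. *If $\nu>k$, then with or without jitter it exceeds $m^{c_0}$ within $O(d^k\eta^{-1}\log m)$ steps.*

The coefficients $\kappa_2,\kappa_3,\kappa_4$ are positive multiples of $1+\tau^2$, $\tau^4$ and $(\tau^2-1)(\tau^4-2\tau^2-1)$. Hence $k=4$ whenever between 6.1% and 15.8% of the neurons fire.

**Roadmap.** Section 2 explains the ideas and Section 3 fixes the setting. Section 4 approximates the trained network. Sections 5, 6 and 7 prove the three theorems in order. Section 8 concludes.

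## 2 Technique Overview

**Technique I: Counting crossings.** The weights move by about $m^{-3/10}$, so about $m^{7/10}$ neurons cross the threshold at a given input. Together they change the output by a constant. We show that their effect is an additional kernel, apart from the contribution of earlier updates at almost the same input. Jitter prevents such updates from accumulating.

**Technique II: A ratchet.** An update can switch a neuron off at its own input, but the opposite update cannot switch it back on. For two nearby inputs, this effect is described by an integer recursion, which we solve exactly. The output depends on the running maximum and minimum of a walk controlled by the adversary.

**Technique III: The sign of the kernel.** The additional kernel is not defined as a Gram matrix and need not be positive semidefinite. With Gaussian biases, we prove that it is, using a reverse Poincaré inequality for polynomials. Without biases, the full kernel has a negative Taylor coefficient. A coefficient of degree $k$ becomes visible on random data at $n\approx d^k$.

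## 3 Preliminaries

### 3.1 Notations

All inputs are unit vectors in $\mathbb R^d$, with $d\ge3$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Put

$$A=m^{3/10},\qquad \zeta=m^{-1/10},\qquad\text{so that } 1/A=\zeta^3 .$$

The proofs use a size parameter $Q\ge\max\{d,e^{\tau^2}\}$. The symbol $O^*(X)$ denotes a quantity bounded in absolute value by $Q^CX$, for an absolute constant $C$. We always assume $m\ge Q^{C_1}$, where $C_1$ is an absolute constant chosen large after all such $C$. The constants $c_0,C_0$ are chosen after $C_1$.

### 3.2 Network function

The neurons are independent. Initially $a$ is a uniform sign, $w\sim\mathcal N(0,I_d)$ and $b\sim\mathcal N(0,\beta)$. We have $\beta=1$ except in Theorem 1.3, where $\beta=0$. As in [GQSW22], only the $w_r$ are trained.

Let $z(x)=\langle w,x\rangle+b$ be the *initial* pre-activation. With $\theta=\tau/\sqrt{1+\beta}$, we have $p=\bar\Phi(\theta)$ and $J=\theta\varphi(\theta)$.

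The *TopK network* replaces $\tau$, at each evaluation, by the $(\lfloor pm\rfloor+1)$-th largest current pre-activation.

### 3.3 Robust loss and separated training sets

A *regression loss* $\ell(y,\cdot)$ is nonnegative, convex and $1$-Lipschitz, with $\ell(y,y)=0$. We write $\ell'$ for a subgradient in the second argument.

A *$\rho$-bounded adversary* chooses $\tilde x_{t,i}$ with $\|\tilde x_{t,i}-x_i\|\le\rho$. It may use the weights and the entire past. This is the usual online model, and the regret arguments of [ZPD+20, GQSW22] apply to it unchanged. The robust loss is

$$\mathcal L_{\mathcal A}(f_t)=\frac1n\sum_i\ell(y_i,f_t(\tilde x_{t,i})).$$

A training set with $|y_i|\le1$ is *$\gamma$-separable* if its points are at least $\delta$ apart, where $\delta\le2$ and $0<\gamma\le\delta(\delta-2\rho)$.

### 3.4 Training algorithm

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Receive $\tilde x_{t,1},\dots,\tilde x_{t,n}$ from the adversary.
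2. Without jitter, set $\hat x_{t,i}=\tilde x_{t,i}$. With jitter, choose any great circle through $\tilde x_{t,i}$. Obtain $\hat x_{t,i}$ by moving along it through an independent uniform angle in $[0,\zeta]$.
3. Set $u_{t,i}=-\frac\eta n\,\ell'(y_i,f_t(\hat x_{t,i}))$.
4. Update $w_r\leftarrow w_r+\frac{a_r}{A}\sum_i u_{t,i}\,\mathbf 1[r\text{ fires on }\hat x_{t,i}]\,\hat x_{t,i}$.

Step 4 is ordinary backpropagation with learning rate $\eta m/A^2$. Without jitter, this is the algorithm of [GQSW22].

### 3.5 The kernel

For $s=\langle x,x'\rangle$, the correlation of $z(x)$ and $z(x')$ is $c=(s+\beta)/(1+\beta)$. Define

$$P(c)=\Pr[z(x)>\tau,\ z(x')>\tau],\qquad G(c)=\bar\Phi\Big(\theta\sqrt{\tfrac{1-c}{1+c}}\Big),\qquad K(s)=s\,\big(P(c)+JG(c)\big).$$

The term $sP(c)$ is the usual tangent kernel. For $|c|<1$, we have $G(c)=\Pr[z(x')>\tau\mid z(x)=\tau]$. Also $|K|\le K(1)=p+J/2\le1$.

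The derivative of a Gaussian orthant probability in the correlation is the bivariate density. Differentiating $G$ directly, we get

$$P'(c)=\frac{e^{-\theta^2/(1+c)}}{2\pi\sqrt{1-c^2}},\qquad JG'(c)=\frac{\theta^2}{1+c}P'(c),\qquad P'(c)+JG'(c)\le\frac1{2\pi\sqrt{1-c^2}}. \tag{3}$$

In particular, $K$ is analytic in $|s|<1$. Integrating from $-1$ gives $JG\ge\theta^2P/2$, so in a very sparse network the crossing term dominates the tangent kernel.

### 3.6 Tools from previous work

**Lemma 3.1 ([GJ95]).** *If membership in a set described by $N$ real parameters can be decided with $N'$ arithmetic operations and comparisons, then the family of these sets has VC dimension $O(NN')$.*

**Lemma 3.2 (Claim 6.3 in [ZPD+20]).** *Let $\epsilon_1\in(0,1)$ and $D=24\gamma^{-1}\ln(16/\epsilon_1)$. There is a polynomial $q_0$ of degree at most $D$, with coefficients $O(2^{6D}/\gamma)$, such that $|q_0-1|\le\epsilon_1$ on $[1-\rho^2/2,1]$ and $|q_0|\le\epsilon_1$ on $[-1,1-(\delta-\rho)^2/2]$.*

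Let $\mathsf Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the spherical harmonics of degree $j$. The Gegenbauer polynomial $\Gamma_j$ satisfies $\Gamma_j(\langle x,x'\rangle)=\langle \mathsf Y_j(x),\mathsf Y_j(x')\rangle/N_j$ and $\Gamma_j(1)=1$. For fixed $j$, we have $N_j\sim d^j/j!$, and $\Gamma_j(s)=s^j+O(1/d)$ coefficientwise. Let $\boldsymbol\Gamma_j$ be its kernel matrix on $n$ independent uniform points.

**Lemma 3.3 (Proposition 3 in [GMMM21]).** *If $n=\lceil d^\nu\rceil$ with $\nu<j$, then $\mathbb E\|\boldsymbol\Gamma_j-I\|\to0$ as $d\to\infty$.*

**Lemma 3.4 (Matrix Bernstein inequality [Tro12]).** *Let $v_1,\dots,v_n\in\mathbb R^N$ be independent, with $\mathbb E v_iv_i^\top=I$ and $\|v_i\|^2=N$. With probability at least $1-1/N$,*

$$\Big\|\sum_iv_iv_i^\top-nI\Big\|=O\big(\sqrt{nN\log N}+N\log N\big).$$

## 4 Approximation of the Trained Network

Section 4.1 replaces the network by its mean, uniformly over everything an adversary can do. Section 4.2 isolates the crossings, and Section 4.3 evaluates them.

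### 4.1 Uniform concentration

**Definition 4.1.** A *history* is a list of at most $Q$ *pushes* $(\hat x_j,u_j,\tau_j)$, divided into consecutive batches, with $\sum_j|u_j|\le Q$ and $|\tau_j-\tau|\le2Q/A$. A batch updates a neuron by

$$w\leftarrow w+\frac aA\sum_j u_j\chi_j\hat x_j,\qquad \chi_j=\mathbf 1[\langle w,\hat x_j\rangle+b>\tau_j].$$

A *query* is a pair $(x,\tau')$ with $|\tau'-\tau|\le2Q/A$. We write $f(x)$ for the final output at threshold $\tau'$. We write $\bar f(x)$ for its expectation over the initialization, with the history and query held fixed.

No weight vector moves by more than $Q/A$ during a history.

**Lemma 4.2.** *With probability at least $1-3/m$, both of the following hold.*

1. *For all histories and queries, $f(x)=\bar f(x)+O^*(\zeta)$.*
2. *Every run of Algorithm 1 with $nT\le Q$ and $\sum|u_{t,i}|\le Q$ is a history, for either network, and every evaluation is a query. At most $pm+m^{3/4}$ neurons fire on any input.*

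*Proof.* Let $X$ be $a$ times the final activation of a neuron. Consider the sets of initial values $(a,w,b)$ given by $\{\pm X>h\}$ and $\{z(x)>h\}$, over all histories, queries and $h\in\mathbb R$. Each set is described by $O(Qd)$ parameters, including flags for the batch boundaries. Membership takes $O(Qd)$ operations.

By Lemma 3.1 and the VC inequality, with probability $1-1/m$ all empirical frequencies of these sets are within $\Delta=O(Qd\sqrt{\log m/m})$ of their probabilities.

We have $|X|\le M:=\|w\|+|b|+1$. Put $M_0=\sqrt d+m^{1/40}$. By Gaussian concentration, $\mathbb E(M-M_0)_+\le1/m$, and with probability $1-1/m$ no neuron has $M>M_0$. Integrating over $h\in[0,M_0]$ gives

$$|f(x)-\bar f(x)|\le A(2M_0\Delta+1/m)=O^*(\zeta).$$

For the second part, the density of $z(x)$ is at least $Q^{-C}$ on $[\tau-1,\tau+1]$. Thus $\Pr[z(x)>\tau\pm1/A]$ differs from $p$ by more than $\Delta+2/m$. The initial TopK threshold is therefore within $1/A$ of $\tau$ for every $x$, and training moves it by at most $Q/A$.

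With the fixed threshold, a firing neuron has $z(x)>\tau-Q/A$. At most $m(p+Q/A+\Delta)\le pm+m^{3/4}$ neurons satisfy this. ∎

### 4.2 Decomposition of the mean

Fix a history and a query. Let $c_j$ be the correlation of $z(x)$ and $z(\hat x_j)$, and put $R=3Q/A$. The final pre-activation at $x$ is $z(x)+aD/A$, where

$$D=\sum_ju_j\langle x,\hat x_j\rangle\chi_j,\qquad |D|\le Q.$$

Define the *crossing term*

$$\mathcal C=A\,\mathbb E\Big[a\big(\mathbf 1[z(x)+aD/A>\tau']-\mathbf 1[z(x)>\tau']\big)\Big].$$

**Lemma 4.3.** $\bar f(x)=\sum_ju_j\langle x,\hat x_j\rangle P(c_j)+\tau\,\mathcal C+O^*(1/A)$.

*Proof.* Subtract $A\,\mathbb E[a\sigma_{\tau'}(z(x))]=0$, and write $\sigma_{\tau'}(z)=(z-\tau')_++\tau'\mathbf 1[z>\tau']$.

The second summand contributes $\tau'\mathcal C$. Since $|\mathcal C|\le A\Pr[|z(x)-\tau'|\le Q/A]\le Q$, replacing $\tau'$ by $\tau$ costs $O^*(1/A)$.

The first summand contributes the mean of $Aa\big((z(x)+aD/A-\tau')_+-(z(x)-\tau')_+\big)$. This variable is bounded by $Q$. It equals

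$$\sum_ju_j\langle x,\hat x_j\rangle\mathbf 1[z(x)>\tau,\ z(\hat x_j)>\tau]$$

unless $z(x)$ or some $z(\hat x_j)$ is within $R$ of $\tau$. That event has probability at most $(Q+1)R$. ∎

We record how to evaluate $\mathcal C$. Write

$$z(\hat x_j)-\tau=c_j(z(x)-\tau)+Y_j .$$

The vector $(Y_j)$ is independent of $(a,z(x))$. Each $Y_j$ is Gaussian, with mean $-(1-c_j)\tau$ and variance $(1+\beta)(1-c_j^2)$. Let $H$ be the step function with $H(0)=1/2$, so that $\mathbb EH(Y_j)=G(c_j)$.

The integrand of $\mathcal C$ vanishes unless $|z(x)-\tau|\le R$. On that event,

$$\chi_j=H(Y_j)\quad\text{whenever }|Y_j|>2R. \tag{4}$$

If $c_j\ge0$, the variance of $Y_j$ is at least $\|x-\hat x_j\|^2/2$, and hence

$$\Pr[|Y_j|\le2R]=O(R/\|x-\hat x_j\|). \tag{5}$$

Finally, suppose that $D$ is replaced by a function $D'$ of $(a,(Y_j))$ with $|D'|\le Q$. We can then integrate over $z(x)$, whose density is Lipschitz, to get

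$$\tau\,\mathcal C=J\,\mathbb ED'+O^*(1/A). \tag{6}$$

### 4.3 Putting it together

**Theorem 4.4.** *On the event of Lemma 4.2, every history and query satisfy*

$$\Big|f(x)-\sum_ju_jK(\langle x,\hat x_j\rangle)\Big|\le J\sum_{j:\,\|x-\hat x_j\|<\zeta^2}|u_j|+O^*(\zeta).$$

*Proof.* Put

$$\bar D=\sum_ju_j\langle x,\hat x_j\rangle H(Y_j),\qquad \mathcal E=\sum_j|u_j|\,\mathbf 1[|Y_j|\le2R].$$

The integrand of $\mathcal C$ is nondecreasing in $D$ for both signs of $a$. By (4), it lies between the two integrands obtained by replacing $D$ with $\bar D\pm\mathcal E$, truncated to $[-Q,Q]$. So (6) gives

$$|\tau\mathcal C-J\,\mathbb E\bar D|\le J\,\mathbb E\mathcal E+O^*(1/A).$$

By Lemmas 4.2 and 4.3, it remains to show that $J\Pr[|Y_j|\le2R]=O^*(\zeta)$ when $\|x-\hat x_j\|\ge\zeta^2$.

For $c_j\ge0$ this is (5). Let $c_j<0$. If $\tau\le4R$, we use $J\le\tau$. Otherwise, the event puts $Y_j-\mathbb EY_j$ in an interval of length $4R$ inside $[\tau/2,\infty)$. Every centered Gaussian has density at most $1/\tau$ there, so $J\Pr[|Y_j|\le2R]\le4R$. ∎

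**Lemma 4.5.** *Let $nT\le Q$. With jitter, with probability $1-O^*(\zeta)$, every $\hat x_{t,i}$ is at distance at least $2\zeta^2$ from all other jittered inputs and from all training points.*

*Proof.* Reveal the angles one at a time. An arc of length $\zeta$ meets a given ball of radius $2\zeta^2$ in length $O(\zeta^2)$. Take a union bound over at most $2Q^2$ pairs. ∎

## 5 Divergence Without Jitter

We now compute the effect of repeated inputs. Section 5.1 derives a recursion, Section 5.2 solves it, and Section 5.3 constructs the adversary. All thresholds in this section equal $\tau$, and each batch contains one push.

### 5.1 An integer recursion

Let $x,x',x''$ have pairwise distances in $[\zeta,2\zeta]$, and let $\eta\le Q$. Consider a history that begins with $t_0$ pushes of size $\eta$ at $x''$. It continues with pushes of sizes $e_j\eta$, where $e_j=\pm1$, each at $x$ or $x'$.

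For $a=\pm1$ and $\iota\in\{0,1\}$, define an integer $L_{a,\iota}$ as follows. Start from $L=0$ and read the pushes at $x$ and $x'$ *from last to first*. For a push of sign $e$, apply

$$L\mapsto\begin{cases}L-ae\iota&\text{if the push is at }x',\\ L-\mathbf 1[L\ge1]&\text{if it is at }x\text{ and }ae=1,\\ L+\mathbf 1[L\ge0]&\text{if it is at }x\text{ and }ae=-1.\end{cases} \tag{7}$$

Put $V=-\sum_{a,\iota}aL_{a,\iota}$.

**Lemma 5.1.** $\bar f(x)=\eta\big(K(1)\,t_0+p\sum_je_j+JV/4\big)+O^*(\zeta)$.

*Proof.* Let $Z$ be the current pre-activation at $x$ minus $\tau$, measured in units of $\eta/A$. Let $Y',Y''$ be the variables of Section 4.2 for $x',x''$, and put $\iota=H(Y')$ and $\iota''=H(Y'')$.

Consider the ideal dynamics in which pushes at $x$, $x'$ and $x''$ add $ae\mathbf 1[Z>0]$, $ae\iota$ and $a\iota''$ to $Z$, respectively. For an integer $L$, the preimage of $(L,\infty)$ under a push at $x$ or $x'$ is the half-line whose endpoint is given by (7). Hence the ideal neuron finally fires exactly when its initial value satisfies

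$$Z>L_{a,\iota}-a\iota''t_0 .$$

We compare this with the true dynamics on the event $|z(x)-\tau|\le R$, outside which neither has a crossing. Suppose that $|Y'|,|Y''|>2R$. By (4), the true gates at $x',x''$ are then always $\iota,\iota''$. The true increments from these two points differ from the ideal ones by at most $2\zeta^2$ each. If the initial $Z$ is also more than $2Q\zeta^2$ from every integer, induction shows that the two dynamics have the same gate at $x$ at all times.

By (5), the excluded cases have probability $O(R^2/\zeta)+O(RQ\zeta^2)$. They therefore change $\mathcal C$ by $O^*(\zeta^2)$. We obtain

$$\tau\mathcal C=J\eta\,\mathbb E[-aL_{a,\iota}+\iota''t_0]+O^*(\zeta)=J\eta\,(V/4+t_0/2)+O^*(\zeta),$$

where the first step uses (6), and the second uses $\mathbb E\iota,\ \mathbb E\iota''=1/2+O(\tau\zeta)$.

By (3), every $\langle x,\hat x_j\rangle P(c_j)$ equals $p+O(\zeta)$. Lemma 4.3 finishes the proof. ∎

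### 5.2 Solution of the recursion

Call the two alternating points $x^+$ and $x^-$. We group their pushes into rounds of two kinds.

- An *up round* pushes by $+\eta$ at $x^+$ and then by $-\eta$ at $x^-$.
- A *down round* pushes by $+\eta$ at $x^-$ and then by $-\eta$ at $x^+$.

Let $S_j$ be the number of up rounds minus the number of down rounds among the first $j$. Let $\overline S$ and $\underline S$ be the maximum and minimum of $S_0,\dots,S_j$. Define the *gain* $g$ of round $j+1$ by the following table.

| Round $j+1$ | $S_{j+1}\in[\underline S,\overline S]$ | $S_{j+1}\notin[\underline S,\overline S]$ |
|---|---|---|
| up | $-\underline S-\overline S$ | $1-\underline S$ |
| down | $\underline S+\overline S$ | $1+\overline S$ |

**Lemma 5.2.** *At the point about to be pushed, $V=1-g$ before the first push of a round, and $V=1+g$ before its second push.*

*Proof.* Exchanging $x^+$ and $x^-$ negates the walk. So it suffices to take $x=x^+$, either at the start of an up round or in the middle of a down round.

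For $\iota=0$, only pushes at $x^+$ matter, and (7) becomes $L\mapsto\max\{0,L-ae\}$. Thus $L_{a,0}=\max_{i\le j}(-aS_i)$, and

$$V=\underline S+\overline S-L_{+,1}+L_{-,1}.$$

For $\iota=1$, compose the two steps of (7) for a complete round with increment $e=S_i-S_{i-1}$. The result is

$$L\mapsto L+e\,\mathbf 1[L<0]\quad(a=+1),\qquad L\mapsto L-e\,\mathbf 1[L<1]\quad(a=-1).$$

At the start of an up round, both recursions begin at $0$, so $L_{+,1}=0$. The other runs through the values $S_i-S_j$, for decreasing $i$, and is absorbed at $1$. Hence $L_{-,1}=1$ if $S_j<\overline S$, and $L_{-,1}=-\overline S$ otherwise. In both cases $V=1-g$.

In the middle of a down round, the unfinished round first sends $0$ to $-a$, so $L_{-,1}=1$. The other recursion runs through $S_j-S_i-1$ and is absorbed at $0$. Hence $L_{+,1}=0$ if $S_j>\underline S$, and $L_{+,1}=\underline S-1$ otherwise. In both cases $V=1+g$. ∎

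### 5.3 Proof of Theorem 1.1

Take $Q=m^{2c_0}$. Since $\eta J\ge Q^{-C}$, every total error $O^*(\zeta)$ below is at most $\eta J/5000$.

Choose $x^\pm$ so that $x_1,x^+,x^-$ have pairwise distances in $[\zeta,2\zeta]$. This is also possible inside the domain $\{x_d=1/2\}$ of [GQSW22]. The adversary shows $x_1$ for $t_0$ steps. It then shows the inputs of the rounds whose walk turns at

$$1,\ -2,\ 4,\ -8,\ \dots$$

The first round has gain $1$. On the leg from $\pm2^l$ to $\mp2^{l+1}$, every gain is at least $\max\{1,2^{l-1}\}$. This leg ends before round $6\cdot2^l$. Therefore round $j$ has gain $g\ge\max\{1,j/12\}$.

We show by induction that the absolute loss produces exactly the prescribed signs. We work on the event of Lemma 4.2.

Let $t<t_0$. Apply Lemma 5.1 with $x=x_1$, no initial phase, and $t$ positive pushes at $x$. Then $V=2t$, so $f_t(x_1)=\eta K(1)t+O^*(\zeta)$. This is below $y$ by at least $\eta J(t_0-t)/2$. The next push is therefore positive, and the claimed bound holds.

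In round $j$, Lemmas 5.1 and 5.2 give

$$f_t(\tilde x_t)=\eta K(1)\big(t_0+\tfrac12\big)\mp\eta\big(\tfrac p2+\tfrac{Jg}4\big)+O^*(\zeta),$$

with the minus sign before the first push and the plus sign before the second. The label differs from the first term by at most $\eta K(1)/4$, which is at most half the magnitude of the second term. So the first push is positive and the second is negative, as prescribed.

The loss is at least $\eta Jg/8-\eta J/5000$. Since $g\ge j/12\ge(t-t_0+1)/24$, the theorem follows. ∎

**Remark 5.3.** The three inputs merge as $m\to\infty$, and the pushes after time $t_0$ always sum to $0$ or $\eta$. Every continuous kernel would therefore predict a bounded output.

## 6 Convergence With Jitter

Here $\beta=1$. Section 6.1 proves that $K$ is positive semidefinite, and Section 6.2 finds a robust function of small norm. Section 6.3 proves Theorem 1.2, and Section 6.4 gives the running time.

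### 6.1 Positivity of the kernel

**Lemma 6.1.** *For every $\tau>0$, all Taylor coefficients of $K$ are nonnegative. For $j\ge2$, the coefficient of $s^j$ is at least $6^{-j}e^{-\tau^2/3}$.*

*Proof.* Recall that $c=(1+s)/2$, and write $\frac{d}{ds}P(c)=\sum_j\pi_js^j$. Conditioning on the bias and applying Mehler's formula gives

$$\pi_j=\frac1{j!}\int \mathrm{He}_j(t)^2\varphi(t)^2\varphi(\tau-t)\,dt=\frac{\pi_0}{j!}\,\mathbb E\,\mathrm{He}_j(X)^2,$$

where $X\sim\mathcal N(\tau/3,1/3)$ and $\pi_0=e^{-\tau^2/3}/(2\pi\sqrt3)$.

Every polynomial $h$ of degree $j$ satisfies $\mathbb Eh'(X)^2\le3j\,\mathbb Eh(X)^2$. This follows by expanding $h$ in the orthogonal polynomials of $X$. Since $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$, we get

$$\pi_j\ge\pi_{j-1}/3. \tag{8}$$

By (3),

$$\frac d{ds}JG(c)=\frac{\tau^2}3\cdot\frac{\sum_j\pi_js^j}{1+s/3}=\frac{\tau^2}3\sum_j\psi_js^j,$$

where $\psi_0=\pi_0$ and $\psi_j=\pi_j-\psi_{j-1}/3$. Induction with (8) gives $0\le\psi_j\le\pi_j$.

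The coefficient of $s^{j+2}$ in $K$ is therefore at least $\pi_j/(j+1)\ge6^{-j}\pi_0$. The constant coefficient is $0$, and the linear coefficient is $P(1/2)+JG(1/2)>0$. ∎

By nonnegativity and continuity, the series represents $K$ on all of $[-1,1]$. So $K$ has a reproducing kernel Hilbert space, whose norm we denote by $\|\cdot\|_K$. For a unit vector $v$ and $j\ge2$, Lemma 6.1 gives

$$\|\langle v,\cdot\rangle^j\|_K\le6^{j/2}e^{\tau^2/6}. \tag{9}$$

### 6.2 Existence of a robust function

**Lemma 6.2.** *There is $f^*$ with $\|f^*\|_K\le B=(n/\epsilon)^{O(1/\gamma)}e^{\tau^2/6}$ such that $|f^*(x)-y_i|\le\epsilon/4$ whenever $\|x-x_i\|\le\rho$.*

*Proof.* We adapt the construction of [ZPD+20]. Take $q_0$ from Lemma 3.2 with $\epsilon_1=\epsilon/(16n)$, and let $l=\lceil4\ln(1/\epsilon_1)\rceil$. Put

$$q(s)=q_0(s)\big(1-(1-s^2)^l\big),\qquad f^*(x)=\sum_iy_i\,q(\langle x_i,x\rangle).$$

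Let $\|x-x_i\|\le\rho$. Since $\rho<1$, we have $\langle x_i,x\rangle\ge1/2$, and so $|q(\langle x_i,x\rangle)-1|\le3\epsilon_1$. Each other summand is at most $\epsilon_1$ in absolute value. This gives the accuracy.

The polynomial $q$ has no terms of degree below two. Its degree is $O(\gamma^{-1}\ln(n/\epsilon))$, and its absolute coefficients sum to at most $(n/\epsilon)^{O(1/\gamma)}$. The norm bound follows from (9). ∎

### 6.3 Proof of Theorem 1.2

Set

$$\eta=\frac{\epsilon}{26K(1)},\qquad T=\Big\lceil\frac{2B^2}{\eta\epsilon}\Big\rceil,\qquad Q=\max\{d,e^{\tau^2},nT,\eta T,B,1/\epsilon\}.$$

We have $\Omega(e^{-\tau^2})\le K(1)\le(1+\tau)e^{-\tau^2/4}$. This gives the stated bound on $T$, and also $m\ge Q^{C_1}$. Work on the events of Lemmas 4.2 and 4.5. The first already bounds the number of active neurons.

Let $F_t=\sum_{s<t}\sum_iu_{s,i}K(\langle\hat x_{s,i},\cdot\rangle)$. Any input has at most one jittered input at distance less than $\zeta^2$. Since $J\le2K(1)$, Theorem 4.4 gives

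$$\sup_x|f_t(x)-F_t(x)|\le E:=2\eta K(1)+O^*(\zeta).$$

By (3), $K(1)-K(s)=O(\sqrt{1-s})$. Also $\|F_t\|_K,\|f^*\|_K\le Q$. By the reproducing property, jitter therefore changes the values of $F_t$ and $f^*$ by $O^*(\sqrt\zeta)$.

Write $\ell'_{t,i}$ for the subgradient used in Algorithm 1. Then

$$\begin{aligned}\ell(y_i,f_t(\tilde x_{t,i}))&\le\ell(y_i,f_t(\hat x_{t,i}))+2E+O^*(\sqrt\zeta)\\&\le\ell'_{t,i}\cdot(F_t-f^*)(\hat x_{t,i})+\epsilon/4+3E+O^*(\sqrt\zeta),\end{aligned}$$

where the first step uses the Lipschitz property, and the second uses convexity and Lemma 6.2.

As in the online argument of [GCL+19], we expand the square:

$$\|F_{t+1}-f^*\|_K^2\le\|F_t-f^*\|_K^2-\frac{2\eta}n\sum_i\ell'_{t,i}\cdot(F_t-f^*)(\hat x_{t,i})+\eta^2K(1).$$

Summing over $t$ and combining the last two displays gives

$$\frac1T\sum_{t<T}\mathcal L_{\mathcal A}(f_t)\le\frac{B^2}{2\eta T}+\frac{13}2\eta K(1)+\frac\epsilon4+O^*(\sqrt\zeta)\le\epsilon.\qquad∎$$

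### 6.4 Running time

For network (1), the active set is the answer to a half-space query on the points $(w_r,b_r)$. The data structure used in [GQSW22] answers such queries in time $O_d(m^{1-\Omega(1/d)}+\text{output size})$, with amortized update time $O_d(\log^2m)$ [AEM92].

Take $\tau^2=(\ln m)/(2C_0)$. By Theorem 1.2, each answer has size $m^{1-\Omega(1)}$. Jitter costs $O(d)$ per example. An iteration thus takes amortized time $O_d(nm^{1-\Omega(1/d)})$, excluding the adversary's own work. Sublinear time and convergence now hold at the same threshold.

## 7 Networks Without Biases

Here $\beta=0$, so $c=s$ and $\theta=\tau$. Constants in $O(\cdot)$ may depend on $\tau$ and $\nu$. Section 7.1 studies the coefficients of $K$, Section 7.2 its spectrum on random data, and Section 7.3 the training dynamics.

### 7.1 Coefficients of the kernel

**Lemma 7.1.** *For every $\tau>0$, we have $K(s)=\sum_{j\ge1}\kappa_js^j$ on $|s|<1$, with $\kappa_j$ given by (2). Every partial sum of the $\kappa_j$ is strictly less than $K(1)$, and some $\kappa_j$ is negative.*

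*Proof.* In the following formulas, $\varphi$ and $\mathrm{He}_j$ are evaluated at $\tau$. The Hermite expansion of $\mathbf 1[z>\tau]$ gives

$$P(s)=p^2+\varphi^2\sum_{j\ge1}\frac{\mathrm{He}_{j-1}^2}{j!}s^j,\qquad G(s)=p+\varphi\sum_{j\ge1}\frac{\mathrm{He}_{j-1}\mathrm{He}_j}{j!}s^j .$$

This proves (2). The partial sums of the coefficients of $P$ are at most $P(1)=p$. Those of $G$ satisfy

$$p+\varphi\sum_{j=1}^l\frac{\mathrm{He}_{j-1}\mathrm{He}_j}{j!}=\int_\tau^\infty\frac{\mathrm{He}_l(t)^2}{l!}\varphi(t)\,dt<\frac12 .$$

Indeed, both sides of the equality vanish as $\tau\to\infty$. The derivative of the left side telescopes to $-\varphi\,\mathrm{He}_l^2/l!$, because $(\varphi\,\mathrm{He}_{j-1})'=-\varphi\,\mathrm{He}_j$. So the partial sums of the $\kappa_j$ are less than $p+J/2$.

Now suppose that all $\kappa_j\ge0$, and put $\Psi=(K(s)/s)'$. Then (3) gives $|\Psi(s)|\le\Psi(|s|)\le(1-|s|^2)^{-1/2}$ in the complex unit disk.

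Choose $s$ with $1/(1+s)=1+\mathrm iv$, and let $v\to+\infty$. Since $1-|s|^2=1/(1+v^2)$, the upper bound is $O(v)$. But the explicit formulas in (3) give $|\Psi(s)|=\Omega(v^{3/2})$, a contradiction. ∎

### 7.2 Spectrum on random data

Let $\mathbf K=(K(\langle x_i,x_j\rangle))_{i,j}$, and put $\lambda=2|\kappa_k|/(3N_k)=\Theta(d^{-k})$.

**Lemma 7.2.** *With probability $1-o(1)$:*

1. *If $\nu<k$, then $\mathbf K\succeq\Omega(1)\,I$.*
2. *If $\nu>k$, then $\mathbf K/n$ has $N_k$ eigenvalues in $[-2\lambda,-\lambda]$, and all others lie in $[-\lambda/4,1]$.*

*Proof.* We use the harmonic decomposition method of [GMMM21]. Fix an integer $l>\max\{2\nu,k\}$, and write $\sum_{j\le l}\kappa_js^j=\sum_{j\le l}\mu_j\Gamma_j(s)$. Then $\mu_j=\kappa_j+O(1/d)$ for $j\ge1$. Averaging over the sphere gives $\mu_0=\kappa_2/d+O(d^{-2})$. Hence $\mu_j>0$ for all $j<k$.

With probability $1-o(1)$, all inner products of distinct points are $O(\sqrt{\log d/d})$. Truncation at degree $l$ then changes each off-diagonal entry by $o(1/n)$. In operator norm,

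$$\mathbf K=\sum_{j\le l}\mu_j\boldsymbol\Gamma_j+\Big(K(1)-\sum_{j\le l}\kappa_j\Big)I+o(1).$$

Let $\nu<k$. The terms with $j<k$ are positive semidefinite, and Lemma 3.3 applies to the others. So $\mathbf K\succeq(K(1)-\sum_{j<k}\kappa_j-o(1))I$, and Lemma 7.1 gives the first claim.

Let $\nu>k$. For $k<j\le l$, Lemma 3.4 gives $\|\boldsymbol\Gamma_j\|=O(n/N_j+\log d)=o(n/d^k)$. The terms with $j\le k$ sum to $\mathbf Y\,\mathrm{diag}(\mu_j/N_j)\,\mathbf Y^\top$, where row $i$ of $\mathbf Y$ is $(\mathsf Y_0(x_i),\dots,\mathsf Y_k(x_i))$.

By Lemma 3.4, $\mathbf Y^\top\mathbf Y=n(I+o(1))$. Ostrowski's congruence theorem shows that the nonzero eigenvalues of this sum are $(1+o(1))n\mu_j/N_j$, with $N_j$ of them for each $j$. Weyl's inequality and $|K|\le1$ give the second claim. ∎

### 7.3 Proof of Theorem 1.3

Take $Q=m^{2c_0}$ and the loss $\frac12(f-y)^2$. Define

$$r_t=(f_t(\hat x_{t,i})-y_i)_i,\qquad \mathbf M=\frac\eta n\mathbf K,\qquad v_t=-y-\mathbf M\sum_{s<t}r_s,\qquad e_t=r_t-v_t .$$

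Then

$$v_{t+1}=(I-\mathbf M)v_t-\mathbf Me_t. \tag{10}$$

By (3), $K$ is Lipschitz in the angle between its inputs. As long as the first $t$ steps form a history, Theorem 4.4 therefore gives

$$\|e_t\|\le\frac\eta n\sum_{s<t}\|r_s\|+O^*(\zeta). \tag{11}$$

With jitter, Lemma 4.5 removes the sum in (11). It also shows that the residual at the clean points is $v_t+O^*(\zeta)$. We may assume $\|y\|=O(\sqrt n)$.

**Part 1.** By Lemma 7.2 and (10),

$$\|v_{t+1}\|\le(1-\Omega(\eta/n))\|v_t\|+O^*(\zeta).$$

For $T=O(n\eta^{-1}\log m)$ steps, induction gives $\|r_t\|\le\|y\|+1$, so the run remains a history. With a large enough constant in $T$, the final residual is $O^*(\zeta)$. The loss is then below $m^{-c_0}$.

**Part 2.** Let $\Pi$ project onto the $N_k$ eigenvectors singled out in Lemma 7.2. The label noise is independent of $\Pi$, so with probability $1-o(1)$,

$$\|\Pi y\|^2\ge N_k/2. \tag{12}$$

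Put $h=\eta\lambda$, $\Lambda=1+h/2$ and $T=\lceil\ln m/\ln\Lambda\rceil$. Suppose that the loss is at most $m^{c_0}$ through time $T$. Then the run is a history, (11) holds, and $\|v_T\|=O^*(1)$.

For sequences, define the norm

$$\|v\|_*^2=(1-\Lambda^{-2})\sum_{t<T}\Lambda^{-2t}\|v_t\|^2 .$$

Young's convolution inequality applied to (11) gives

$$\|e\|_*\le\omega\|r\|_*+o(1),\qquad \omega=\frac2{n\lambda}=O(d^k/n)=o(1). \tag{13}$$

We now solve (10) in each eigencoordinate of $\mathbf M$. For an eigenvalue $\alpha\in[-h/4,1]$, we solve forward:

$$v_t=(1-\alpha)^tv_0-\sum_{s<t}\alpha(1-\alpha)^{t-1-s}e_s .$$

The first term has $*$-norm at most $2|v_0|$. The weighted convolution coefficients have absolute sum at most $|\alpha|/(h/2+\alpha)\le1$.

For an eigenvalue $-\alpha$ with $\alpha\in[h,2h]$, we solve backward:

$$v_t=(1+\alpha)^{t-T}v_T-\sum_{s=t}^{T-1}\alpha(1+\alpha)^{t-s-1}e_s. \tag{14}$$

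After multiplication by $\Lambda^{-t}$, the first term is at most $|v_T|/m$. The weighted coefficients $\alpha(1+\alpha)^{-j-1}\Lambda^j$ have sum at most $2$, and sum of squares at most $4h$.

Combining all coordinates gives $\|v\|_*\le2\|y\|+2\|e\|_*+o(1)$. Since $r=v+e$, inequality (13) yields $\|e\|_*=O(\omega)\|y\|+o(1)$.

Finally, apply Cauchy–Schwarz to (14) at $t=0$, using $1-\Lambda^{-2}\ge h/3$. This gives

$$\|\Pi y\|\le4\|e\|_*+o(1)=O(d^k/\sqrt n)+o(1)=o(d^{k/2}),$$

which contradicts (12). ∎

## 8 Conclusion

Once a hard threshold makes a network sparse, the neurons that cross it govern training. They create two obstacles: memory of repeated inputs, and an indefinite kernel. Jitter removes the first and standard Gaussian biases remove the second, which gives convergent sublinear adversarial training.

Our results concern training of the hidden layer, and we have not optimized the exponents of $m$. The adversary in Theorem 1.1 is not a loss maximizer, and we do not know whether exact maximization also causes divergence. We also leave open whether the first part of Theorem 1.3 holds without jitter, and what happens after the blow-up in its second part.
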